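# A short proof of bootstrap validity for $AR(p)$ models with non-i.i.d. innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Politis proved that the Yule-Walker estimator admits a Gaussian approximation, and that their second order wild bootstrap is consistent, when the innovations are dependent and non-stationary white noise. This paper derives both results from one $L^2$ inequality. The inequality replaces the data by independent adjacent blocks and, in the same step, makes the bootstrap multipliers constant on each block. The Gaussian approximation then follows from Lyapunov's theorem, and the bootstrap theorem from Chebyshev's inequality.

The proof also needs weaker assumptions. The dependence coefficients only have to be summable, and the bandwidth may be $o(n)$ instead of $o(\sqrt n)$.

## 1 Introduction

Consider observations $X_1,\dots,X_n$ from the $AR(p)$ model

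$$X_i=\sum_{j=1}^p a_jX_{i-j}+\epsilon_i,\qquad i\in\mathbb Z. \tag{1}$$

If the $\epsilon_i$ are merely uncorrelated, the variance of the Yule-Walker estimator involves fourth moments of the series. Without stationarity, its normalized variance need not converge. In this setting Zhang and Politis [1] proved a Gaussian approximation (their theorem 2 and corollary 1) and the consistency of a bootstrap (their theorem 3).

Their proof has two separate parts. The Gaussian part truncates the memory, forms big and small blocks, bounds block moments, and runs a smoothed Lindeberg replacement. The bootstrap part analyzes a kernel covariance estimator, using covariance decay for the bias and dependence bounds on fourfold products of the $X_i$ for the variance. A later version by Zhang et al. [2] allows growing dimension and keeps the two-part scheme.

General results exist for each part. For near-epoch dependent arrays, de Jong [3] proved a central limit theorem, and de Jong and Davidson [4] proved kernel consistency under matching conditions. Liu and Wu [5] treated lag-window estimators of stationary series by finite-memory approximation. Mies and Steland [6] and Liu et al. [7] obtained non-stationary Gaussian approximations with rates, and added separate covariance estimates for their bootstraps. Palm and Nagler [8] treated $\beta$-mixing arrays. The dependent wild bootstrap is due to Shao [9]; a recent analysis by Nishi and Yamagata [10] again passes through the kernel estimator.

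This paper is guided by the question

*Can the dependence be removed once, for the estimator and its bootstrap version together?*

Lemma 2 does this by orthogonality and counting. We take blocks that are long, but much shorter than the bandwidth, so the multipliers hardly vary within a block. With one multiplier per independent block, the bootstrap covariance is *exactly unbiased* for the covariance of the normalized block sum, and its terms are *uncorrelated*. The main theorems therefore need no small blocks, no moment inequality for dependent sums beyond orthogonality, no kernel bias calculation and no dependence bounds on fourfold products. No limit theorem for dependent variables is cited.

Several ingredients are known. The dependence measure is Wu's [11]. The expansion (3) appears in Liu et al. [12] and in section 3 of [1]. Approximation by independent conditional expectations goes back to Hájek [13], and consecutive blocks are decoupled in [6]. Multipliers that are constant on blocks, and independent between blocks, define the blockwise wild bootstrap of Shao [14]. Passing to subsequences along which covariances converge is developed systematically in [8]. The contribution here is the joint reduction in lemma 2 and the proof it yields.

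Section 2 fixes the notation and assumptions, and section 3 states the two lemmas. Sections 4 and 5 state the theorems, numbered as in [1]. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminary

Let $e=(e_i)_{i\in\mathbb Z}$ be independent random variables, possibly with different distributions, and let $\epsilon_i=g_i(\dots,e_{i-1},e_i)$ for measurable functions $g_i$. For a function $Y$ of $e$, write $Y^{[t]}$ for its value after $e_t$ is replaced by an independent copy.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|Y\|_r=(\mathbf E|Y|^r)^{1/r}$ and $x\wedge y=\min(x,y)$. The lag $p$ is fixed, and $C$ denotes a constant that may change from line to line. Put

$$\delta_s=\sup_{i\in\mathbb Z}\|\epsilon_i-\epsilon_i^{[i-s]}\|_m,$$

so that $\delta_s=0$ for $s<0$. With $\gamma_j$ as in assumption 3 below, define for $i\ge1$

$$Z_i=\big((X_iX_{i-j}-\gamma_j)\mathbf 1_{i>j}\big)_{j=0,\dots,p},\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i,\qquad \Sigma_n=\mathbf ES_nS_n^T. \tag{2}$$

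**Assumptions**

1. The $\epsilon_i$ are uncorrelated, with mean $0$ and common variance $\sigma^2>0$.
2. For some $m\ge8$, $\sup_i\|\epsilon_i\|_m<\infty$ and $\sum_{s\ge0}\delta_s<\infty$.
3. $\mathbf EX_i=0$, and $\mathbf EX_iX_{i-j}=\gamma_j$ does not depend on $i$.
4. Equation (1) holds, and $P(z)=1-\sum_{j=1}^pa_jz^j$ has no complex zero with $|z|\le1$.
5. $\Gamma=\{\gamma_{|k-l|}\}_{k,l=1,\dots,p}$ is invertible, and the smallest eigenvalue of $\Sigma_n$ is bounded away from $0$ for large $n$.

**Remark 1**

Assumption 2 in [1] requires $\sum_{s\ge k}\delta_s=O((1+k)^{-\alpha})$ with $\alpha>1$, which implies ours. The other four assumptions are those of [1].

## 3 Two consequences of assumption 2

For $i\ge1$ and $s\ge0$, define

$$D_{i,s}=\mathbf E(Z_i\mid e_{i-s},\dots,e_i)-\mathbf E(Z_i\mid e_{i-s+1},\dots,e_i),\qquad d_s=\sup_i\|D_{i,s}\|_{m/2}. \tag{3}$$

For $s=0$ the subtracted term is $\mathbf EZ_i=0$.

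**Lemma 1**

Under assumptions 1 to 4, $\sum_sd_s<\infty$ and $Z_i=\sum_{s\ge0}D_{i,s}$ in $L^{m/2}$. If the real random variables $c_{i,s}$ are jointly independent of $e$ and bounded in $L^2$, then

$$\Big\|\sum_{s\ge0}\sum_{i=1}^nc_{i,s}D_{i,s}\Big\|_2\le\sum_{s\ge0}d_s\Big(\sum_{i=1}^n\mathbf Ec_{i,s}^2\Big)^{1/2}. \tag{4}$$

Cut $\{1,\dots,n\}$ into consecutive blocks $I_b$ of length $L\le n$; the last may be shorter. Let $t_b$ be the first index of $I_b$. Keep only those $D_{i,s}$ whose window $\{i-s,\dots,i\}$ lies inside a block, and set

$$V_b=\sum_{i\in I_b}\sum_{s=0}^{i-t_b}D_{i,s}. \tag{5}$$

The vector $V_b$ is a function of $(e_t)_{t\in I_b}$. Hence the $V_b$ are independent. They are centered, and $\|V_b\|_4\le CL$ by the triangle inequality.

**Lemma 2**

Under assumptions 1 to 4, let $(w_1,\dots,w_n)$ be independent of $e$ with $\mathbf Ew_i^2=1$. Put $\omega=\max_b\max_{i\in I_b}\mathbf E(w_i-w_{t_b})^2$. Then

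$$\frac1{\sqrt n}\Big\|\sum_{i=1}^nw_iZ_i-\sum_bw_{t_b}V_b\Big\|_2\le\sum_{s\ge0}d_s\sqrt{\omega+\Big(1\wedge\frac{2s}L\Big)}. \tag{6}$$

The right side tends to $0$ as $L\to\infty$ and $\omega\to0$.

We use (6) with $w_i\equiv1$ for the estimator, and with Gaussian $w_i$ for the bootstrap.

## 4 Consistency and Gaussian approximation

Let $\hat\gamma_j=\frac1n\sum_{i=j+1}^nX_iX_{i-j}$, $\theta=(\gamma_0,\dots,\gamma_p)^T$, $\hat\theta=(\hat\gamma_0,\dots,\hat\gamma_p)^T$ and $a=(a_1,\dots,a_p)^T$. The Yule-Walker estimator is $\hat a=A(\hat\theta)$, where

$$A(x_0,\dots,x_p)=\big(\{x_{|k-l|}\}_{k,l=1,\dots,p}\big)^{-1}(x_1,\dots,x_p)^T.$$

The pseudo-inverse is used when the matrix is singular.

**Theorem 1**

Under assumptions 1 to 5, $\|\hat\theta-\theta\|_{m/2}=O(1/\sqrt n)$ and $|\hat a-a|=O_p(1/\sqrt n)$.

This theorem is included for completeness; the main results do not use it.

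To treat autocovariances and autoregressive coefficients together, fix a measurable map $f:\mathbb R^{p+1}\to\mathbb R^{q}$ that is differentiable at $\theta$ with Jacobian $J\ne0$. For a covariance matrix $\Omega$, define

$$H_\Omega(x)=\mathrm{Prob}(|J\xi|_\infty\le x),\qquad \xi\sim N(0,\Omega).$$

**Theorem 2**

Under assumptions 1 to 5,

$$\sup_{x\in\mathbb R}\Big|\mathrm{Prob}\big(\sqrt n\,|f(\hat\theta)-f(\theta)|_\infty\le x\big)-H_{\Sigma_n}(x)\Big|=o(1). \tag{7}$$

Theorem 2 of [1] is the case of linear $f$. For the Yule-Walker estimator, let $u_0=0$, let $u_1,\dots,u_p$ be the standard basis of $\mathbb R^p$, and let $M_j=\{\mathbf 1_{|k-l|=j}\}_{k,l=1,\dots,p}$.

**Corollary 1**

Let $B$ be a fixed $q\times p$ matrix, and let $J$ have columns

$$B\Gamma^{-1}(u_j-M_ja),\qquad j=0,\dots,p. \tag{8}$$

If assumptions 1 to 5 hold and $J\neq0$, then

$$\sup_{x\in\mathbb R}\Big|\mathrm{Prob}\big(\sqrt n\,|B(\hat a-a)|_\infty\le x\big)-H_{\Sigma_n}(x)\Big|=o(1).$$

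**Remark 2**

The entries of $J$ in (8) are the numbers $c_{ij}$ in corollary 1 of [1], and condition (34) there says that every row of $J$ is nonzero. So $H_{\Sigma_n}$ is the function $\mathcal H$ of [1]. It makes no difference whether the time sums defining the covariance start at $0$, $1$ or $j+1$. Such a change alters $\Sigma_n$ by $o(1)$, which is negligible by (11) below.

## 5 Bootstrap confidence intervals and tests

**Additional assumption**

6. The kernel $K:\mathbb R\to[0,\infty)$ is symmetric, integrable, non-increasing on $[0,\infty)$ and continuous at $0$, with $K(0)=1$. The matrix with entries $K_{i,j}=K((i-j)/k_n)$, $1\le i,j\le n$, is positive semi-definite. The bandwidth $k_n>0$ satisfies $k_n\to\infty$ and $k_n=o(n)$.

**Remark 3**

Assumption 6 in [1] implies this one. There $K$ is also continuously differentiable, and $k_n=o(\sqrt n)$. Its Fourier transform is assumed non-negative and integrable, which gives positive semi-definiteness by Fourier inversion.

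**Algorithm 1** (second order wild bootstrap of [1])

1. Independently of $e$, draw a centered Gaussian vector $(w_1,\dots,w_n)$ with $\mathbf Ew_iw_j=K_{i,j}$.
2. Compute $\hat\theta^*=(\hat\gamma_0^*,\dots,\hat\gamma_p^*)^T$ and $\hat a^*=A(\hat\theta^*)$, where
$$\hat\gamma_j^*=\hat\gamma_j+\frac1n\sum_{i=j+1}^n(X_iX_{i-j}-\hat\gamma_j)w_i. \tag{9}$$
3. Repeat the draw, and use a quantile of $\sqrt n|B(\hat a^*-\hat a)|_\infty$ as the critical value in simultaneous intervals or tests for $Ba$.

Write $\mathrm{Prob}^*$ for probability conditional on $X_1,\dots,X_n$.

**Theorem 3**

Under assumptions 1 to 6, for $f$ as in section 4,

$$\sup_{x\in\mathbb R}\Big|\mathrm{Prob}^*\big(\sqrt n\,|f(\hat\theta^*)-f(\hat\theta)|_\infty\le x\big)-H_{\Sigma_n}(x)\Big|=o_p(1). \tag{10}$$

In particular, this holds for $\sqrt n|B(\hat a^*-\hat a)|_\infty$ with $B$ and $J$ as in corollary 1, which gives theorem 3 of [1].

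## 6 Conclusion

The Gaussian approximation and the bootstrap theorem of [1] both reduce, through (6), to elementary facts about the same independent vectors. This proves them in full, under weaker conditions on the dependence and the bandwidth. The argument is for fixed $p$, as in [1]. It does not address the growing dimensions of [2], or the convergence rate in the auxiliary lemma 5 of [1], which is no longer needed.

## A Preliminary

Besides Slutsky's lemma and the continuous mapping theorem, we use two textbook facts about weak convergence.

*Lyapunov's theorem* (a case of proposition 2.27 in [15]). For each $n$, let $Y_{n,b}$ be finitely many independent centered random vectors. If $\sum_b\mathbf EY_{n,b}Y_{n,b}^T\to\Sigma$ and $\sum_b\mathbf E|Y_{n,b}|^4\to0$, then $\sum_bY_{n,b}\to_dN(0,\Sigma)$.

*Pólya's theorem* (lemma 2.11 in [15]). Distribution functions that converge weakly to a continuous distribution function converge uniformly.

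Let $\Sigma$ be positive definite and $\xi\sim N(0,\Sigma)$. After the zero rows of $J$ are discarded, $|J\xi|_\infty$ is a maximum of finitely many atomless variables, so $H_\Sigma$ is continuous. Pólya's theorem gives

$$\sup_x|H_\Omega(x)-H_\Sigma(x)|\to0\quad\text{as }\Omega\to\Sigma. \tag{11}$$

## B Proofs of lemmas in section 3

*Proof of lemma 1.* By assumption 4, $1/P(z)=\sum_{l\ge0}\psi_lz^l$ with $\sum_l|\psi_l|<\infty$. Substitute $\epsilon_t=X_t-\sum_ja_jX_{t-j}$ into $\sum_l\psi_l\epsilon_{i-l}$ and collect terms, as absolute convergence in $L^2$ permits. This gives

$$X_i=\sum_{l\ge0}\psi_l\epsilon_{i-l}. \tag{12}$$

Thus $X_i$ is a function of $\dots,e_{i-1},e_i$, and $\sup_i\|X_i\|_m<\infty$.

By independence, $D_{i,s}=\mathbf E(Z_i-Z_i^{[i-s]}\mid e_{i-s},\dots,e_i)$. The Jensen and Cauchy-Schwarz inequalities give

$$\|D_{i,s}\|_{m/2}\le C\sum_{j=0}^p\|X_{i-j}-X_{i-j}^{[i-s]}\|_m\le C\sum_{j=0}^p\sum_{l\ge0}|\psi_l|\,\delta_{s-j-l}.$$

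The last expression is summable in $s$. The partial sums of $\sum_sD_{i,s}$ are $\mathbf E(Z_i\mid e_{i-s},\dots,e_i)$, which tend to $Z_i$ in $L^{m/2}$ by martingale convergence.

Fix $s$. Integrating $D_{i,s}$ over $e_{i-s}$ gives $0$, while $D_{j,s}$ does not involve $e_{i-s}$ when $j>i$. So $D_{n,s},\dots,D_{1,s}$ are martingale differences, and in particular orthogonal. Since the coefficients are independent of $e$,

$$\mathbf E\Big|\sum_{i=1}^nc_{i,s}D_{i,s}\Big|^2=\sum_{i=1}^n\mathbf Ec_{i,s}^2\,\mathbf E|D_{i,s}|^2\le d_s^2\sum_{i=1}^n\mathbf Ec_{i,s}^2.$$

The triangle inequality over $s$ proves (4). $\square$

*Proof of lemma 2.* The difference inside the norm in (6) equals $\sum_s\sum_ic_{i,s}D_{i,s}$, where for $i\in I_b$

$$c_{i,s}=\begin{cases}w_i-w_{t_b}&\text{if } i-s\ge t_b,\\ w_i&\text{if } i-s<t_b.\end{cases}$$

For fixed $s$, the second case occurs at most $s$ times per block, and there are at most $2n/L$ blocks. Hence $\sum_i\mathbf Ec_{i,s}^2\le n\omega+n(1\wedge 2s/L)$, and (4) gives (6). The last assertion follows by dominated convergence. $\square$

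## C Proofs of theorems in section 4

*Proof of theorem 1.* By definition,

$$\sqrt n(\hat\theta-\theta)=S_n-\frac1{\sqrt n}(j\gamma_j)_{j=0,\dots,p}. \tag{13}$$

Burkholder's inequality [16] gives $\|\sum_iY_i\|_r\le C_r(\sum_i\|Y_i\|_r^2)^{1/2}$ for real martingale differences and $r\ge2$. As in [1], apply it to each coordinate of $D_{n,s},\dots,D_{1,s}$ and sum over $s$. This yields $\|S_n\|_{m/2}\le C\sum_sd_s$, which is the first claim. The second follows because $A$ is smooth near $\theta$ and $A(\theta)=a$, as checked in the proof of corollary 1. $\square$

*Proof of theorem 2.* Taking $c_{i,s}=1$ in (4) shows that $\Sigma_n$ is bounded. Every subsequence therefore has a further subsequence along which $\Sigma_n\to\Sigma$, and $\Sigma$ is positive definite by assumption 5. It suffices to prove (7) along such a subsequence. By (11), we may then replace $H_{\Sigma_n}$ by $H_\Sigma$.

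Put $G_n=n^{-1/2}\sum_bV_b$. For any $L\to\infty$ with $L\le n$, lemma 2 with $w_i\equiv1$ gives $\|S_n-G_n\|_2\to0$. Consequently

$$\frac1n\sum_b\mathbf EV_bV_b^T=\mathbf EG_nG_n^T\to\Sigma. \tag{14}$$

Choose $L=\lceil n^{1/5}\rceil$. Then $n^{-2}\sum_b\mathbf E|V_b|^4\le CL^4/n\to0$, so $G_n\to_dN(0,\Sigma)$ by Lyapunov's theorem. By (13) and differentiability,

$$\sqrt n\big(f(\hat\theta)-f(\theta)\big)=JG_n+o_p(1).$$

Slutsky's lemma and Pólya's theorem give (7). $\square$

*Proof of corollary 1.* By (12) and assumption 1, $\mathbf E\epsilon_iX_{i-j}=0$ for $j\ge1$. Multiplying (1) by $X_{i-j}$ and taking expectations gives $\Gamma a=(\gamma_1,\dots,\gamma_p)^T$. Since $\Gamma$ is invertible, $A(\theta)=a$ and $A$ is smooth near $\theta$. Differentiating $\{x_{|k-l|}\}A(x)=(x_1,\dots,x_p)^T$ gives $M_ja+\Gamma\,\partial_jA(\theta)=u_j$. So $f=BA$ has Jacobian (8), and theorem 2 applies. $\square$

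## D Proof of the theorem in section 5

*Proof of theorem 3.* Convergence in probability can also be checked along subsequences. So we again assume $\Sigma_n\to\Sigma$ and replace $H_{\Sigma_n}$ by $H_\Sigma$. The statistic in (10) depends only on $X_1,\dots,X_n$ and the multipliers, and the multipliers are independent of $e$. Its bootstrap law is therefore its conditional law given $e$. Below, $o_p$ and $O_p$ refer to the joint law of $e$ and the multipliers.

Choose $L=\lceil\min(k_n,n/k_n)^{1/5}\rceil$. By assumption 6,

$$L\to\infty,\qquad \frac L{k_n}\to0,\qquad \frac{L^4k_n}n\to0,\qquad \sum_{i,j=1}^nK_{i,j}\le n\Big(1+k_n\int_{\mathbb R} K\Big)\le Cnk_n. \tag{15}$$

*Reduction to blocks.* By (9), with $Z_{i,j}$ the $j$-th coordinate of $Z_i$,

$$\sqrt n(\hat\gamma_j^*-\hat\gamma_j)=\frac1{\sqrt n}\sum_{i=1}^nw_iZ_{i,j}-\sqrt n(\hat\gamma_j-\gamma_j)\cdot\frac1n\sum_{i=j+1}^nw_i.$$

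The last product is $o_p(1)$: its first factor is $O_p(1)$ by (13), and its second has mean square at most $Ck_n/n$ by (15). In lemma 2 we have $\omega\le2(1-K(L/k_n))\to0$. Hence

$$\sqrt n(\hat\theta^*-\hat\theta)=G_n^*+o_p(1),\qquad G_n^*=\frac1{\sqrt n}\sum_bw_{t_b}V_b.$$

Since $\mathbf E|G_n^*|^2=n^{-1}\sum_b\mathbf E|V_b|^2=O(1)$ by (14), both $\hat\theta^*$ and $\hat\theta$ are within $O_p(n^{-1/2})$ of $\theta$. Expanding $f$ at $\theta$ gives

$$R_n:=\sqrt n\big(f(\hat\theta^*)-f(\hat\theta)\big)-JG_n^*=o_p(1). \tag{16}$$

*The conditional covariance.* Given $e$, the vector $G_n^*$ is exactly $N(0,Q_n)$, where

$$Q_n=\frac1n\sum_{b,b'}K_{t_b,t_{b'}}V_bV_{b'}^T.$$

The $V_b$ are independent and centered, so $\mathbf EQ_n=n^{-1}\sum_b\mathbf EV_bV_b^T\to\Sigma$ by (14).

Fix $y\in\mathbb R^{p+1}$ and put $v_b=y^TV_b$. The products $v_bv_{b'}$, $b\le b'$, are pairwise uncorrelated. Indeed, distinct squares are independent, and any other two distinct products together contain some centered factor $v_b$ exactly once. Using $0\le K\le1$, $\|v_b\|_4\le CL$ and (15), we get

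$$\mathrm{Var}(y^TQ_ny)\le\frac2{n^2}\sum_{b,b'}K_{t_b,t_{b'}}^2\,\mathbf Ev_b^2v_{b'}^2\le\frac{CL^4k_n}n\to0.$$

Chebyshev's inequality and polarization give $Q_n\to_p\Sigma$.

*Conclusion.* For every $\eta>0$, the supremum in (10), with $H_\Sigma$ in place of $H_{\Sigma_n}$, is at most

$$\sup_x|H_{Q_n}(x)-H_\Sigma(x)|+\mathrm{Prob}(|R_n|_\infty>\eta\mid e)+\sup_x\big(H_\Sigma(x+\eta)-H_\Sigma(x)\big).$$

The first term is $o_p(1)$ by (11). The second is $o_p(1)$ because its expectation tends to $0$ by (16). The third does not depend on $n$, and tends to $0$ as $\eta\to0$ because $H_\Sigma$ is uniformly continuous. This proves (10). Taking $f=BA$ gives the assertion for the Yule-Walker estimator. $\square$
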